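# On Q-matrices beyond the class L

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang proved that the properties Q, R and R₀ coincide on Eaves's class L. We prove that they coincide on a larger class of semimonotone matrices, which contains L, the P₀-matrices, the symmetric semimonotone matrices and several further families. In particular, for copositive matrices the equivalence survives when one of the two sign restrictions in Eaves's definition is removed. An example of order four shows that this is false for general semimonotone matrices. We also show that, on every closed convex cone that is semialgebraic or, more generally, o-minimally definable, a symmetric copositive matrix has the Q-property exactly when it is strictly copositive. This fails on a cone in ℝ³ whose cross-section has a $C^\infty$ boundary.

*Key words:* Linear Complementarity Problem, Q-Matrix, Semimonotone Matrix, Copositive Matrix, Definable Cone.

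## 1. Introduction

Given a real $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem $(q,M)$ asks for a vector $z$ with

$$z\ge 0,\qquad q+Mz\ge 0,\qquad z^T(q+Mz)=0 .$$

We write $M\in Q$ if this problem is solvable for all $q$, and $M\in R_0$ if zero is the only solution of $(0,M)$. We write $M\in R$ if zero is the only solution of $(te,M)$ for all $t\ge0$, where $e$ is the vector of ones [11], and $M\in S$ if $Mz>0$ for some $z\ge0$. Our starting point is the following result of Pang [17, Theorem 4] on the class $L$ of Eaves [5], whose definition is recalled in Section 2.

**Theorem.** *For $M\in L$, the four conditions $M\in Q$, $M\in R$, $M\in R_0$ and $M\in S$ are equivalent.*

Aganagić and Cottle [1] had proved the equivalence of the first three conditions for $P_0$-matrices, and Pang asked whether it holds for all semimonotone matrices. Jeter and Pye [10] showed that it does not, and Murthy, Parthasarathy and Ravindran [14] found a copositive counterexample. It does hold for semimonotone matrices that are nonnegative (Murty [16]), symmetric (Gowda [8]), or of order at most three (see [18]). Other sufficient conditions are given in [15]. Flores-Bazán and López [7] extended Pang's theorem beyond $L$, and their approach was carried over to symmetric cones in [12].

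The arguments of [7, 12, 17] exclude the Q-property by producing an infeasible problem, so they cannot exclude it for an S-matrix. We use a local version of the infeasibility certificate, which can. It leads to a class $L^*$ on which $Q$, $R$ and $R_0$ coincide, and are equivalent to a local form of $S$ (Theorem 8). This class contains $L$ and the cases from [1, 8, 16, 18] just listed. It also contains three families for which the equivalence appears to be new:

- the copositive matrices that satisfy Eaves's condition with no sign restriction on the multiplier $D_1$;
- the copositive matrices whose principal submatrices have nullity at most one;
- the semimonotone matrices in which no singular principal submatrix properly contains another.

In the first two families, copositivity cannot be weakened to semimonotonicity (Proposition 10).

The other principal result of [17] says that symmetric copositive-plus Q-matrices are strictly copositive, and Gowda [8] removed the word "plus". We extend Gowda's theorem from the orthant to all definable closed convex cones, including the second-order and semidefinite cones (Theorem 12). Smoothness of the cone is not a substitute for definability (Proposition 13).

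## 2. Main results

We first fix the terminology. The support of a vector $x$ is $\sigma(x)=\{i:x_i\ne0\}$. For a solution $z$ of $(p,M)$, put

$$J(p,z)=\{i:(p+Mz)_i=0\}.$$

Then $\sigma(z)\subseteq J(p,z)$, and $z$ is *nondegenerate* if equality holds.

The matrix $M$ is *semimonotone*, written $M\in L_1$, if no nonzero $z\ge0$ has $(Mz)_i<0$ for all $i\in\sigma(z)$. It is a *$P_0$-matrix* if its principal minors are nonnegative. By [6], this holds exactly when no nonzero $v$ has $v_i(Mv)_i<0$ for all $i\in\sigma(v)$. It is *copositive* if $z^TMz\ge0$ for all $z\ge0$.

We write $M\in L_1^+$ if $M$ is column sufficient on the orthant, that is, if

$$z\ge0,\quad z_i(Mz)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad z_i(Mz)_i=0\ \text{ for all } i .$$

Copositive matrices lie in $L_1^+$, and both $L_1^+$ and $P_0$ lie in $L_1$. Symmetric semimonotone matrices are copositive [2, Section 3.9].

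Eaves's condition $M\in L_2$ requires, for each nonzero solution $x$ of $(0,M)$, diagonal matrices $D_1\ge0$ and $D_2\ge0$ with

$$D_2x\ne0,\qquad (D_1M+M^TD_2)x=0 .$$

His class is $L=L_1\cap L_2$. We denote by $L_2^\pm$ the class obtained from $L_2$ by allowing $D_1$ to be any diagonal matrix. It contains every symmetric matrix, as the choice $D_2=I=-D_1$ shows.

If $M\in L_2$, then taking $y=D_2x$ gives the following weaker property (cf. [7]):

$$\text{for each nonzero solution $x$ of $(0,M)$, some $0\ne y\ge0$ has $\sigma(y)\subseteq\sigma(x)$ and $M^Ty\le0$.}\tag{1}$$

We relax it further.

**Definition.** A nonempty index set $\alpha$ is *blocked* if there is a vector $p\ge0$ with $p_\alpha=0$ such that, for every solution $z$ of $(p,M)$, some $y$ satisfies

$$0\ne y\ge0,\qquad \sigma(y)\subseteq\alpha,\qquad M^Ty\le p+Mz. \tag{2}$$

We write $M\in S^*$ if no index set is blocked. The class $L^*$ consists of the semimonotone matrices for which either $(0,M)$ has no nonzero solution, or some nonzero solution has blocked support.

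Since $y$ may be scaled down, the last inequality in (2) can be replaced by

$$(M^Ty)_j\le0\quad\text{for all } j\in J(p,z). \tag{3}$$

We shall use the theorems of the alternative of Ville and Gordan [2, 13]. For a rectangular matrix $A$, the first says that either $Ab>0$ for some $b\ge0$, or $A^Ty\le0$ for some $0\ne y\ge0$. The second says that either $Av<0$ for some $v$, or $A^Ty=0$ for some $0\ne y\ge0$. In particular, if $M\notin S$, the full index set is blocked with $p=0$. Thus $S^*\subseteq S$, and our first lemma sharpens the inclusion $Q\subseteq S$.

**Lemma 1.** *Suppose that $\alpha$ is blocked by means of $p$. Then $(p-te,M)$ has no solution for all sufficiently small $t>0$. Hence $Q\subseteq S^*$.*

**Proof.** Otherwise there are positive numbers $t_k\to0$ and solutions $z^k$ of $(q^k,M)$, where $q^k=p-t_ke$. Passing to a subsequence, we may assume that $J=J(q^k,z^k)$ does not depend on $k$. The cone

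$$\{w-Mz:\ w\ge0,\ z\ge0,\ w_J=0,\ \sigma(z)\subseteq J\}$$

is polyhedral, hence closed. It contains every $q^k$, and so it contains $p$. Thus $(p,M)$ has a solution $z$ with $J\subseteq J(p,z)$.

Choose $y$ as in (2) for this $z$. Then $y^Tp=0$ and $(M^Ty)_J\le0$. Since $\sigma(z^k)\subseteq J$, we obtain

$$0\le y^T(q^k+Mz^k)=-t_k\,y^Te+(M^Ty)^Tz^k<0,$$

which is impossible. ∎

We now look for blocked sets. The next observation is essentially contained in the proof of [17, Proposition 5].

**Lemma 2.** *Let $M\in L_1$, and let $x$ be a nonzero solution of $(0,M)$ with support $\alpha$. Then some $0\ne y\ge0$ has $\sigma(y)\subseteq\alpha$ and $(M^Ty)_\alpha=0$.*

**Proof.** We have $M_{\alpha\alpha}x_\alpha=0$. If $M_{\alpha\alpha}v<0$ for some $v$, then for large $t$ the vector $tx_\alpha+v$, extended by zeros, violates semimonotonicity. Gordan's theorem now gives $y$. ∎

The second part of the following proof adapts the sign-reversal argument of [1].

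**Proposition 3.** *Suppose that $M$ satisfies* (1) *or that $M\in P_0$. Then every nonzero solution of $(0,M)$ has blocked support.*

**Proof.** Under (1), take $p=0$.

Let $M\in P_0$, and let $x$ be a nonzero solution with support $\alpha$. Put $p_\alpha=0$ and $p_j=1$ for $j\notin\alpha$. Let $z$ solve $(p,M)$ and write $J=J(p,z)$. Then $(Mz)_\alpha\ge0$, and $(Mz)_j=-1$ for $j\in J\setminus\alpha$.

Suppose that no $y$ satisfies (2). By (3) and Ville's theorem, some $b\ge0$ has $\sigma(b)\subseteq J$ and $(Mb)_\alpha>0$. For small $\varepsilon>0$, the vector $u=z+\varepsilon b\ge0$ therefore satisfies

$$\sigma(u)\subseteq J,\qquad (Mu)_\alpha>0,\qquad (Mu)_{J\setminus\alpha}<0 .$$

Take $t>0$ so large that $v=tx-u$ is positive on $\alpha$. For $i\in\alpha$ we have $(Mv)_i=-(Mu)_i<0$. For $i\in\sigma(v)\setminus\alpha$ we have $v_i<0$ and $(Mv)_i=t(Mx)_i-(Mu)_i>0$. Hence $v_i(Mv)_i<0$ throughout $\sigma(v)$, contrary to $M\in P_0$. ∎

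For a general semimonotone matrix, a condition on $M_{\alpha\alpha}$ alone can suffice.

**Proposition 4.** *Let $M\in L_1$, and let $x$ be a nonzero solution of $(0,M)$ with support $\alpha$. Suppose that, for every nonempty proper subset $\delta$ of $\alpha$, the kernel of $(M_{\delta\delta})^T$ contains no nonzero nonnegative vector. Then $\alpha$ is blocked.*

**Proof.** Take $y$ from Lemma 2. Choose $p$ with $p_\alpha=0$ and $p_j>\max\{0,(M^Ty)_j\}$ for $j\notin\alpha$. It suffices to show that each solution $z$ of $(p,M)$ is a nonnegative multiple of $x$, for then $M^Ty\le p\le p+Mz$.

Put $t=\min_{i\in\alpha}z_i/x_i$ and $u=z-tx\ge0$, and suppose that $u\ne0$. The set $\delta=\sigma(u)\cap\alpha$ is a proper subset of $\alpha$. Since $\sigma(u)\subseteq\sigma(z)$,

$$(Mu)_i=-p_i-t(Mx)_i\qquad\text{for } i\in\sigma(u).$$

This quantity is zero on $\delta$ and negative on $\sigma(u)\setminus\delta$. If $\delta$ is empty, $u$ violates semimonotonicity. Otherwise Gordan's theorem gives $v$ with $\sigma(v)\subseteq\delta$ and $(Mv)_\delta<0$, and $u+\varepsilon v$ violates semimonotonicity for small $\varepsilon>0$. Hence $u=0$. ∎

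**Corollary 5.** *Every semimonotone matrix of order at most three belongs to $L^*$.*

**Proof.** Let $x$ be a nonzero solution of $(0,M)$ with support $\alpha$. If $\alpha$ is a singleton, Proposition 4 applies. If $\alpha$ is the full index set, use Lemma 2 and $p=0$. We may thus assume that $n=3$, that $\alpha=\{1,2\}$, and that no coordinate vector solves $(0,M)$.

The diagonal of $M$ is nonnegative, and Proposition 4 applies if $m_{11},m_{22}>0$. So assume that $m_{11}=0$, which forces $m_{12}=0$. If $m_{22}=0$, then $m_{21}=0$ as well. As $(Mx)_3\ge0$, one of the first two coordinate vectors would then solve $(0,M)$. Hence $m_{22}>0>m_{21}$.

Let $y=(1,0,0)^T$, so that $M^Ty=(0,0,m_{13})^T$. If $m_{13}\le0$, take $p=0$. Otherwise take $p=M^Ty$, and let $z$ solve $(p,M)$.

Suppose that $z_3>0$. Then $z_1=0$ and $(Mz)_3<0$. If $z_2=0$, this violates semimonotonicity. If $z_2>0$, then $(Mz)_2=0$, and a slight decrease of $z_2$ produces a violation. So $z_3=0$, and the conditions in the second row show that $z$ is a nonnegative multiple of $x$. Thus $Mz\ge0$, and (2) holds. ∎

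The next proposition is the main step for copositive matrices. It shows that the inequalities in (1) are needed only at certain indices.

**Proposition 6.** *Let $M\in L_1^+$, and let $x$ be a nonzero solution of $(0,M)$ with support $\alpha$. Put*

$$N=\{v\ge0:\ \sigma(v)\subseteq\alpha,\ (Mv)_\alpha=0\},\qquad \nu=\{j:\ (Mv)_j<0\text{ for some }v\in N\}.$$

*Suppose that for each solution $u$ of $(0,M)$ with support $\alpha$ there is a vector $0\ne y\ge0$ with $\sigma(y)\subseteq\alpha$ and*

$$(M^Ty)_j\le0\qquad\text{for all } j\in\alpha\cup\bigl(\nu\cap J(0,u)\bigr). \tag{4}$$

*Then $\alpha$ is blocked.*

**Proof.** Let $d$ be zero on $\alpha$ and one elsewhere, and put $p^k=Mx+d/k$ for $k=1,2,\dots$. This vector is zero on $\alpha$ and positive elsewhere. If $\alpha$ is not blocked, each problem $(p^k,M)$ has a solution $z^k$ for which no $y$ satisfies (2). After passing to a subsequence, $J=J(p^k,z^k)$ is independent of $k$.

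We claim that $z^k\in N$. Complementarity gives $z_i^k(Mz^k)_i=-z_i^kp_i^k\le0$ for all $i$. Since $M\in L_1^+$, these products vanish, and so $\sigma(z^k)\subseteq\alpha$. Next choose $t$ such that $v=tx-z^k$ is positive on $\alpha$. Then $v\ge0$, $\sigma(v)=\alpha$ and $(Mv)_\alpha=-(Mz^k)_\alpha\le0$. A second use of $M\in L_1^+$ gives $(Mz^k)_\alpha=0$, proving the claim.

For $j\in J\setminus\alpha$ we have $(Mz^k)_j=-p^k_j<0$. Hence $J\subseteq\alpha\cup\nu$. Moreover, the polyhedral cone

$$\{w-Mv:\ v\in N,\ w\ge0,\ w_J=0\}$$

contains every $p^k$ of the subsequence, and therefore contains the limit $Mx$. So there is $v\in N$ for which $u=x+v$ satisfies $Mu\ge0$ and $(Mu)_J=0$. Also $\sigma(u)=\alpha$ and $(Mu)_\alpha=0$. Thus $u$ solves $(0,M)$, and

$$J\subseteq\alpha\cup\bigl(\nu\cap J(0,u)\bigr).$$

The vector $y$ supplied by (4) for this $u$ satisfies (3) for the pair $(p^k,z^k)$. This contradicts the choice of $z^k$. ∎

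**Corollary 7.** *Let $M\in L_1^+$, and let $\alpha$ be the support of a nonzero solution of $(0,M)$. Then $\alpha$ is blocked in each of the following cases:*

(i) $M\in L_2^\pm$;

(ii) *$M_{\alpha\alpha}$ has nullity one;*

(iii) *$M$ is nonnegative;*

(iv) *every solution of $(0,M)$ with support $\alpha$ is nondegenerate.*

**Proof.** In case (i), take the matrices $D_1,D_2$ belonging to $u$ and put $y=D_2u$. Then $M^Ty=-D_1Mu$ vanishes on $J(0,u)\supseteq\alpha$, so (4) holds.

In case (ii), $N$ is the ray through the given solution, so $\nu$ is empty. It is also empty in case (iii). In case (iv), $J(0,u)=\alpha$. In these three cases the index set in (4) is $\alpha$, and Lemma 2 provides $y$. ∎

These results yield our extension of Pang's theorem.

**Theorem 8.** *For $M\in L^*$, the following conditions are equivalent:*

(A) $M\in Q$;

(B) $M\in R$;

(C) $M\in R_0$;

(D\*) $M\in S^*$.

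*The class $L^*$ contains every semimonotone matrix $M$ with at least one of these properties:*

(a) *$M\in L_2$ or, more generally, $M$ satisfies* (1);

(b) $M\in P_0$;

(c) *$M$ has order at most three;*

(d) *$M$ is symmetric or nonnegative;*

(e) $M\in L_1^+\cap L_2^\pm$;

(f) *$M\in L_1^+$ and every principal submatrix has nullity at most one;*

(g) *no singular principal submatrix of $M$ has a singular proper principal submatrix.*

**Proof.** By [17, Lemma 1], $L_1\cap R_0\subseteq R\subseteq Q$. This gives (C) ⇒ (B) ⇒ (A). Lemma 1 gives (A) ⇒ (D\*), and (D\*) ⇒ (C) follows from the definition of $L^*$.

Cases (a) and (b) follow from Proposition 3, and (c) is Corollary 5. The matrices in (d) are copositive, and the symmetric ones lie in $L_2^\pm$. Hence (d), (e) and (f) follow from Corollary 7. Case (g) follows from Proposition 4. ∎

**Remark.** An S-matrix admits no $0\ne y\ge0$ with $M^Ty\le0$. In case (a), therefore, $M\in S$ implies $M\in R_0$, and we recover Pang's theorem in full.

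On all of $L^*$, however, $S^*$ cannot be replaced by $S$. Consider

$$M=\begin{pmatrix}1&-1&1&2\\-1&1&2&1\\2&-1&1&2\\-1&2&2&1\end{pmatrix},$$

whose quadratic form is

$$(z_1-z_2)^2+3z_1z_3+z_1z_4+z_2z_3+3z_2z_4+z_3^2+4z_3z_4+z_4^2 .$$

This matrix is copositive, and the solutions of $(0,M)$ form the ray through $x=(1,1,0,0)^T$. Since $M^Tx=3Mx$, it falls under (e). Its third column is positive, so it lies in $S\setminus R_0$ and violates (1). It has the principal minor $-3$, and it is neither symmetric nor nonnegative. Taking direct sums with identity matrices, we see that in every order $n\ge4$ the class $L^*$ is strictly larger than the union of the known cases (a)–(d).

Lemma 1, Proposition 4 and Corollary 7 also restrict every counterexample to Pang's question. The first assertion below contains [17, Proposition 7].

**Corollary 9.** *Let $M\in L_1\cap Q$, and let $\alpha$ be the support of a nonzero solution of $(0,M)$. Then $M_{\alpha\alpha}$ has a singular proper principal submatrix. If $M\in L_1^+$, in particular if $M$ is copositive, then $M_{\alpha\alpha}$ has nullity at least two, and $(0,M)$ has a degenerate solution with support $\alpha$.*

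We next show that $L_1^+$ cannot be replaced by $L_1$ in parts (e) and (f) of Theorem 8. By part (c), the order of the example is the least possible.

We use a standard fact from degree theory [2, Chapter 6]. Suppose that $A\in R_0$ and that some problem $(q,A)$ has finitely many solutions $z$, all nondegenerate and with $A_{\sigma(z)\sigma(z)}$ nonsingular. If the signs of the determinants of these submatrices have nonzero sum, then $A\in Q$. The empty determinant counts as $1$.

**Proposition 10.** *The matrix*

$$M=\begin{pmatrix}0&0&0&1\\-3&1&2&0\\-3&2&1&0\\5&-2&-2&1\end{pmatrix}$$

*belongs to $L_1\cap L_2^\pm\cap Q$ but not to $R_0$. Its principal submatrices have nullity at most one, and the nonzero solutions of $(0,M)$ are nondegenerate.*

**Proof.** Let $z\ge0$ have $(Mz)_i<0$ on its support. The first row gives $z_1=0$, the next two then give $z_2=z_3=0$, and the last gives $z_4=0$. So $M\in L_1$. All principal submatrices indexed by subsets of $\{2,3,4\}$ are nonsingular, which proves the assertion about nullity.

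Let $z$ solve $(0,M)$. If $z_1=0$, rows two to four give $z=0$. If $z_1=1$, the first row gives $z_4=0$, and the next two show that $(z_2,z_3)$ is $(1,1)$, $(3,0)$ or $(0,3)$. The last row excludes the latter two. The solutions therefore form the ray through $x=(1,1,1,0)^T$. Since $Mx=(0,0,0,1)^T$, the solution $x$ is nondegenerate. The choice $D_1=-I$, $D_2=E:=\operatorname{diag}(1,0,0,0)$ shows that $M\in L_2^\pm$.

It remains to prove that $M\in Q$. Put $M_t=M+tE$. Suppose that $t_k\to0$, that $z^k$ solves $(q,M_{t_k})$, and that $\|z^k\|\to\infty$. Every limit point of $z^k/\|z^k\|$ solves $(0,M)$, so this sequence tends to $x/\|x\|$. Hence, for large $k$,

$$\sigma(z^k)=\{1,2,3\}\qquad\text{and}\qquad q_1+t_kz_1^k=0. \tag{5}$$

Nonzero solutions for $q=0$ can be scaled arbitrarily, so (5) shows that $M_t\in R_0$ for all small $t\ne0$. For small $t>0$ we also have $M_t\in L_1$, and thus $M_t\in Q$.

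Now let $t\uparrow0$ and $q=e$. A bounded sequence of solutions of $(e,M_t)$ tends to zero, which by semimonotonicity is the only solution of $(e,M)$. Complementarity then makes the sequence eventually zero. Together with (5), this shows that for small $t<0$ each nonzero solution has support $\{1,2,3\}$. There is exactly one such solution, namely

$$z_1=-1/t,\qquad z_2=z_3=z_1-\tfrac13,\qquad z_4=0 .$$

It is nondegenerate because $(e+M_tz)_4=z_1+\frac73>0$, and its determinant is $-3t>0$. Counting the zero solution, the signs add up to $2$. So $M_t\in Q$ for small $t<0$ as well.

Given $q$ with $q_1\ne0$, take $t_k\to0$ with the sign of $q_1$, and solutions $z^k$ of $(q,M_{t_k})$. By (5) they are bounded, and any limit point solves $(q,M)$. Finally, the set of $q$ for which $(q,M)$ is solvable is a finite union of polyhedral cones. It is thus closed, and so equals $\mathbb R^n$. ∎

We turn to symmetric matrices on other cones. Let $K\subseteq\mathbb R^n$ be a closed convex cone, with dual $K^*=\{w:w^Tz\ge0\text{ for all }z\in K\}$. The problem $(q,M)_K$ asks for $z$ with

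$$z\in K,\qquad q+Mz\in K^*,\qquad z^T(q+Mz)=0 .$$

The matrix $M$ is *copositive on $K$* if $z^TMz\ge0$ on $K$, and *strictly* so if equality forces $z=0$. When $M$ is symmetric, every local minimizer on $K$ of

$$f_q(z)=\tfrac12z^TMz+q^Tz$$

solves $(q,M)_K$.

We call $K$ *definable* if it is definable in some o-minimal expansion of the real field [3, 4]. Examples are all semialgebraic cones, the exponential and power cones, and cones over convex bodies with real-analytic boundary. We need the following facts about such a structure [3, Chapters 1, 3, 6 and 7].

- Sets described by first-order formulas in definable sets are definable.
- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is $C^1$ outside a finite set.
- Definable sets are finite unions of cells. In particular they are measurable, and those of positive measure have interior points.

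Differentiation along a definable selection is a familiar device in tame optimization [9]. Here it takes over the role that polyhedrality had in Lemma 1.

**Lemma 11.** *Let $K$ be a definable closed convex cone, and let $M$ be symmetric and copositive on $K$. Suppose that $x\in K$, $x^TMx=0$ and $c=d^Tx>0$. Then $(Mx-td,M)_K$ has no solution for all sufficiently small $t>0$.*

**Proof.** The set of $t>0$ for which a solution exists is definable. If the assertion fails, this set contains an interval $(0,t_0)$. After decreasing $t_0$, we can select solutions $z(t)$ that are $C^1$ on this interval. Put

$$w(t)=Mx-td+Mz(t),\qquad h(t)=z(t)^TMz(t)\ge0 .$$

For fixed $t$, the function $s\mapsto z(t)^Tw(s)$ is nonnegative and vanishes at $s=t$. Hence $z^Tw'=0$, that is, $z^TMz'=d^Tz$. By symmetry, $h'=2d^Tz$.

The relations $z^Tw=0$ and $x^Tw\ge0$ read

$$t\,d^Tz=h+x^TMz,\qquad x^TMz\ge ct .$$

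It follows that $th'\ge2h+2ct$, or equivalently $(h/t^2)'\ge2c/t^2$. For $0<t<t_1<t_0$, integration gives

$$\frac{h(t_1)}{t_1^2}\ \ge\ \frac{h(t)}{t^2}+2c\Bigl(\frac1t-\frac1{t_1}\Bigr).$$

The right side tends to infinity as $t\downarrow0$, while the left side is fixed. This is a contradiction. ∎

**Theorem 12.** *Let $K$ be a definable closed convex cone, and let $M$ be symmetric and copositive on $K$. Then these conditions are equivalent:*

(A) *$(q,M)_K$ is solvable for every $q$;*

(A′) *$(q,M)_K$ is solvable for a dense set of vectors $q$;*

(B) *zero is the only solution of $(q,M)_K$ for every $q\in K^*$;*

(C) *zero is the only solution of $(0,M)_K$;*

(E) *$M$ is strictly copositive on $K$.*

**Proof.** If $q\in K^*$, a solution $z$ has $z^TMz=-q^Tz\le0$. So (E) implies (B), which implies (C). Any $x\in K$ with $x^TMx=0$ minimizes $f_0$ on $K$, and hence solves $(0,M)_K$. So (C) implies (E).

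Under (E), each $f_q$ is coercive on $K$ and attains its minimum. This gives (A), and (A) implies (A′).

Finally, suppose that $0\ne x\in K$ and $x^TMx=0$. Let $U$ be the definable set of all $q$ for which $(q,M)_K$ has no solution. By Lemma 11, for every $d$ with $d^Tx>0$, the set $U$ contains $Mx-td$ for all small $t>0$. Integration in polar coordinates about $Mx$ shows that $U$ has positive measure. It therefore has an interior point, and (A′) fails. ∎

Our last result shows that Theorem 12 is false for arbitrary closed convex cones. The dimension is the least possible, since closed convex cones in the plane are polyhedral.

**Proposition 13.** *There is a convex body $B\subseteq\mathbb R^2$, with $C^\infty$ boundary of positive curvature, such that on*

$$K=\{t(1,u):\ t\ge0,\ u\in B\}$$

*the matrix $M=\operatorname{diag}(1,-1,-1)$ is copositive but not strictly copositive, while $(q,M)_K$ is solvable for every $q$.*

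**Proof.** Write $s=|\sin(\theta/2)|$ and define

$$g(\theta)=\exp(-1/s)\bigl(\sin^2(1/s)+s^2\bigr),$$

with $g=0$ when $s=0$. This function is even, $2\pi$-periodic and $C^\infty$. It is positive except at multiples of $2\pi$, where it vanishes to infinite order. Put $\rho=\sqrt{1-\eta g}$, with $\eta>0$ so small that $\rho>0$ and $\rho^2+2\rho'^2-\rho\rho''>0$. Then

$$B=\{r(\cos\theta,\sin\theta):\ 0\le r\le\rho(\theta)\}$$

is a convex body whose boundary is smooth and positively curved. At $(1,u)$ the quadratic form of $M$ equals $h(u)=1-\|u\|^2$. On $B$ this is nonnegative and vanishes only at $u^0=(1,0)$. So $M$ is copositive on $K$, but not strictly.

If $q\in K^*$, zero is a solution. Otherwise the affine function $\ell(u)=-q^T(1,u)$ is positive somewhere on $B$. Let $B_+=\{u\in B:\ell(u)>0\}$. It suffices to find a local minimizer $\bar u\ne u^0$ of $\varphi=h/\ell^2$ on $B_+$. Indeed, for $u\in B$ near $\bar u$ and $t>0$,

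$$f_q\bigl(t(1,u)\bigr)=\tfrac12t^2h(u)-t\ell(u)\ \ge\ -\frac1{2\varphi(u)}\ \ge\ -\frac1{2\varphi(\bar u)},$$

with equality at $u=\bar u$, $t=\ell(\bar u)/h(\bar u)>0$. Thus $f_q$ has a local minimizer on $K$.

If $\ell(u^0)<0$, then $h$ is bounded away from zero on $\{u\in B:\ell(u)\ge0\}$. The sublevel sets of $\varphi$ in $B_+$ are therefore compact, and a global minimizer serves as $\bar u$.

Suppose that $\ell(u^0)\ge0$, and write $\ell(u)=a+bu_2+c(1-u_1)$ with $a\ge0$. By reflection we may assume that $b\ge0$. If $a=b=0$, then $c>0$ because $B_+$ is nonempty. Since $1-\rho$ vanishes to infinite order at zero, on the boundary of $B$ we have $\ell\sim\kappa s^m$ as $\theta\downarrow0$, for some $\kappa>0$ and $m\in\{0,1,2\}$. In terms of $\tau=1/s$, the boundary values of $\varphi$ are

$$\bigl(\eta\kappa^{-2}+o(1)\bigr)\,\tau^{2m}\exp(-\tau)\bigl(\sin^2\tau+\tau^{-2}\bigr).$$

For large integers $k$, the value at $\tau=k\pi$ is smaller than both values at $\tau=(k\pm\frac12)\pi$. Hence the restriction of $\varphi$ to the boundary has local minimizers $u^k\in B_+\setminus\{u^0\}$ with $u^k\to u^0$.

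In polar coordinates,

$$\frac{\partial}{\partial r}\log\varphi=-\frac{2r}{h}-\frac{2}{\ell}\,\frac{\partial\ell}{\partial r}.$$

Along the sequence $u^k$ we have $r\to1$ and $h/\ell\to0$, while $\partial\ell/\partial r$ is bounded. So for large $k$ this derivative is negative at $u^k$, and hence in a neighbourhood of $u^k$. Moving a nearby point of $B$ radially out to the boundary therefore does not increase $\varphi$. It follows that $u^k$ is a local minimizer of $\varphi$ on $B_+$, as required. ∎
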